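\documentclass[a4paper,oneside,onecolumn,number,preprint,centertitle]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{exmp}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\ee}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{Memory Lower Bounds for $L_1$ Minimum Energy Estimation of Positive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how well the $L_1$ minimum energy estimate of a positive system with
state-dependent disturbances can be tracked by an observer of finite order.
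In this model, two thirds of the latest reading always estimates the
noise-free output with relative error at most $1/3$. We give a class of
systems on which every better worst-case guarantee requires a memory that
grows exponentially with the horizon. Memory is counted in bits, or in real
numbers that depend continuously on the data. The bound holds for all cost
weights, and already on records from which the minimum energy estimator
recovers the true state exactly. The class consists of irreducible systems
with a directly measured state that satisfy a controllability, an
observability and a spectral condition. It contains the irrigation network
for which the problem was originally illustrated. Conversely, if the system
is irreducible and the disturbances are weakly coupled, then on such records
and over long horizons the early data can be discarded at a small loss. For
an irrigation network with $n$ sections, the transition between the two
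regimes occurs at a relative coupling strength of order $n^{-2}$.
\end{abstract}
\end{frontmatter}

\section{Introduction}
An observer replaces a growing record of measurements by a state of fixed
size. Minimum energy estimation, due to Mortensen~\cite{Mortensen} and
Hijab~\cite{Hijab}, is defined without any such compression. Among all
trajectories that could have produced the record, it selects one that needs
the least disturbance energy. For linear dynamics, quadratic energy and no
constraints, compression costs nothing, since the estimate is generated by
the Kalman filter~\cite{Willems}. In other cases the estimate is usually
approximated, for instance by higher order extended Kalman
filters~\cite{Breiten} or by a moving horizon with a finitely parametrized
arrival cost~\cite{Rao}.

Building on the explicit solution of linear-cost control problems for
positive systems~\cite{Rantzer}, Gurpegui Ram\'on~\cite{Source} introduced the
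$L_1$-minimum energy estimation ($L_1$-MEE) problem. Its energy is linear, and
its disturbances obey $|w|\le Hv$ and $0\le v\le Cx$. Theorem~1
of~\cite{Source} states that the problem is solved by a Luenberger observer
with a switching gain, of the same order as the plant. The proof minimizes
over $w$, but does not check the bounds on $v$ along the minimizer. It
therefore applies to the records for which these bounds happen to hold, and
Example~\ref{ex:scalar} below shows that they can fail. This raises the
question of how far the result can be extended to the remaining records, if
one allows an observer that is nonlinear, of higher order, or only
approximately optimal.

Several limits on recursive estimation are known. In stochastic filtering,
the cubic sensor has no exact finite-dimensional filter~\cite{HMS}. For
bounded disturbances, the set of states compatible with the data obeys an
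exact recursion~\cite{Witsenhausen}. Hill, Luo and Schwerdtfeger~\cite{Hill}
propagate its boundary points by duality, and observe that the number of
vertices may grow with time. Cong, Wang and Zhou~\cite{Cong} bound this set
from outside using a finite window of measurements. For positive systems,
the known obstructions and their remedies concern the positivity of the
estimate~\cite{AitRami,Ohlin}. These results leave open whether a
finite-dimensional observer can stay close to one compatible state, which is
the least that an approximate minimum energy estimator must do. We are not
aware of an earlier lower bound for this task.

We call a record \emph{conclusive} if exactly one trajectory is compatible
with it. On such a record the $L_1$-MEE estimate is the true state. Our
contributions are the following.
\begin{enumerate}[C1]
\item We consider irreducible systems with a directly measured state from
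which $A+HC$ is controllable and observable (Assumptions~\ref{ass:model}
and~\ref{ass:gauge}). Suppose $A+HC$ has a real eigenvalue, neither rightmost
nor leftmost, to the right of the spectrum of $A$. We prove that a relative
error below $1/3$ on all conclusive records then requires memory exponential
in the horizon. The constant is sharp, being attained with no memory at all
(Section~\ref{sec:lower}).
\item Without the spectral condition, we show that no finite memory yields
the exact state estimate, even on a fixed horizon. We also extend the bound
of C1, with an arbitrarily small loss, to records that are strictly
compatible with the disturbance bounds (Section~\ref{sec:ext}).
\item For every irreducible system, we show that discarding the early data
of a long conclusive record costs a relative error of at most a constant
times the coupling strength times the mixing time of $A$
(Section~\ref{sec:weak}).
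\item We verify the hypotheses of C1 for the irrigation network
of~\cite{Source}, with the parameters used there and any number $n\ge9$ of
sections. For general parameters we locate the transition between C1 and C3
up to a constant factor (Section~\ref{sec:irrigation}).
\end{enumerate}
The construction hides many independent numbers in an arbitrarily short
initial part of the record. The rest of the record selects one of them and
amplifies it to a factor of two in the output, while leaving only one
compatible trajectory. The final counting step is standard. For bits it is
the index argument of one-way communication complexity~\cite{KNR}. For real
numbers it is the Borsuk--Ulam argument of DeVore, Howard and
Micchelli~\cite{DHM}, recently applied to recurrent models in~\cite{Qureshi}.
We also use a costate certificate of the kind found in~\cite{Hill}, the flat
parametrization of controllable systems~\cite{Fliess}, and the scaling of fast
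controls~\cite{Seidman}.

\subsection{Notation}
Inequalities and absolute values of vectors and matrices are taken entrywise.
We write $\ee_j$ for the unit vectors, $\one$ for the vector of ones,
$\|\cdot\|$ for the maximum norm and $\alpha(X)$ for the spectral abscissa. If
$X$ is Metzler, that is, nonnegative off the diagonal, then $e^{Xt}$ is
nonnegative with positive diagonal for $t\ge0$. If $X$ is also irreducible,
Perron--Frobenius theory~\cite{Berman} gives the following facts. We have
$e^{Xt}>0$ for $t>0$ and $(\mu I-X)^{-1}>0$ for $\mu>\alpha(X)$. Only the
eigenvalue $\alpha(X)$ has a nonnegative eigenvector. As $t\to\infty$,
$e^{(X-\alpha(X)I)t}\to\phi p^\top$, where $\phi,p>0$ are right and left Perron
vectors with $p^\top\phi=1$. Finally, $\alpha(Y)<\alpha(X)$ for every Metzler
$Y\le X$ with $Y\ne X$.

\section{Problem Set Up}
We use the model of~\cite{Source} with zero control input, and shift its time
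interval to $[0,T]$. The state $x(t)\in\R^n$ and the output $y(t)\in\R^m$
satisfy
\begin{gather}
\dot x=Ax+w,\qquad y=Cx+v,\qquad x(0)=x_0,\label{eq:dyn}\\
|w|\le Hv,\qquad 0\le v\le Cx,\label{eq:adm}
\end{gather}
where $x_0$ is known. The following assumption is in force throughout.
\begin{ass}\label{ass:model}
The matrix $C\ge0$ has no zero row, $H\ge0$ has no zero column, $A-HC$ is
Metzler, $A$ is irreducible, and $x_0>0$.
\end{ass}
A \emph{record} is a piecewise continuous, left-continuous signal $y$. An
\emph{explanation} of $y$ is an absolutely continuous $x$ with $x(0)=x_0$ for
which $v=y-Cx$ and $w=\dot x-Ax$ satisfy~\eqref{eq:adm}, the bound on $w$ being
required almost everywhere. A record is \emph{consistent} if it has an
explanation, and \emph{conclusive} if it has exactly one. Since $|w|\le HCx$,
every explanation obeys
\begin{equation}\label{eq:envelope}
0<e^{(A-HC)t}x_0\le x(t)\le e^{(A+HC)t}x_0 .
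\end{equation}

\begin{prob}[$L_1$-MEE~\cite{Source}]\label{prob:mee}
Given weights with $\theta\ge H^\top|\psi|$ and a consistent record, find an
explanation that minimizes the energy $\int_0^T(\psi^\top w+\theta^\top v)\,dt$.
Its terminal value is the $L_1$-MEE estimate.
\end{prob}

The observer of~\cite[Thm.~1]{Source}, started at $x_0$, is
\begin{equation}\label{eq:luenberger}
\dot{\hat x}=A\hat x+L(t)(y-C\hat x),\qquad
L(t)\in-\diag(\operatorname{sign}(\psi-q(t)))H,
\end{equation}
where $-\dot q=A^\top q+C^\top\theta-C^\top H^\top|\psi-q|$ and $q(T)=0$. The
verification argument given there shows that the energy of $\hat x$ is a
lower bound for Problem~\ref{prob:mee}. Hence $\hat x$ is optimal whenever it
is an explanation. It need not be one.

\begin{exmp}\label{ex:scalar}
Let $n=m=1$, $A=0$, $C=H=\psi=\theta=x_0=1$ and $y\equiv2$. This record is
explained by $x\equiv1$. We find $q\equiv0$, $L\equiv-1$ and $\hat x=2-e^t$,
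with energy zero. However, \eqref{eq:adm} forces $x\ge1$ and $\dot v\ge-v$. So
$\hat x$ is not an explanation, and every explanation has energy
$x(T)-1+\int_0^Tv\,dt\ge1-e^{-T}>0$.
\end{exmp}

To cover replacements of~\eqref{eq:luenberger} as broadly as possible, we
restrict only the information that an estimator carries across one instant.
\begin{defn}[Memory]\label{def:memory}
An estimator is a map $E$ from consistent records on $[0,T]$ to a Euclidean
space. It has memory $N$ at time $s\in(0,T)$ if
\[
E(y)=G\big(F(y|_{[0,s]}),\,y|_{(s,T]}\big).
\]
Here $G$ is arbitrary. The map $F$ is defined on the consistent records on
$[0,s]$, and either takes values in $\R^N$ and is continuous for the uniform
norm, or takes at most $2^N$ values.
\end{defn}
\begin{rem}
Consider an observer $\dot z=f(t,z,y)$ with $z\in\R^N$ and any output map of
$(z(T),y(T))$. Suppose $f$ is piecewise continuous in $t$ and locally Lipschitz
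in $(z,y)$ uniformly in $t$, and that solutions exist on $[0,T]$. Then the
observer has memory $N$ at every time. It may depend on $T$,
as~\eqref{eq:luenberger} does. Definition~\ref{def:memory} also covers a moving
horizon estimator with window $(s,T]$ whose arrival cost has $N$ parameters
that depend continuously on the earlier data. Some restriction on $F$ is
needed, since one real number can encode a whole record.
\end{rem}

We measure an estimate $z\in\R^m$ of the noise-free output $Cx$ by
\[
\err(z,x)=\max_j\frac{|z_j-(Cx)_j|}{(Cx)_j}.
\]
Writing $x_y$ for the explanation of a conclusive record $y$, we define
\[
\mathcal E_N(s,T)=\inf_E\ \sup_{y\text{ conclusive}}\ \err\big(E(y),x_y(T)\big),
\]
where $E$ ranges over the estimators with memory $N$ at time $s$. The
$L_1$-MEE estimate has error zero on conclusive records, so $\mathcal E_N$
isolates the loss caused by limited memory. Since $Cx\le y\le2Cx$, every
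explanation of every record satisfies
\begin{equation}\label{eq:trivial}
\err\big(\tfrac23y(T),x(T)\big)\le\tfrac13,
\qquad\text{and hence}\qquad
\mathcal E_N(s,T)\le\mathcal E_0(s,T)\le\tfrac13 .
\end{equation}
Our lower bounds need a sensor that measures a single state. Put $P=A+HC$.
\begin{ass}\label{ass:gauge}
We have $n\ge3$, the first row of $C$ is $\ee_1^\top$, and $H_{11}>0$. The pair
$(P,\ee_1)$ is controllable and the pair $(\ee_1^\top,P)$ is observable.
\end{ass}

\section{Main Results}
\subsection{An Exponential Lower Bound on the Memory}\label{sec:lower}
Theorem~\ref{thm:main} gives a condition under which the memoryless
bound~\eqref{eq:trivial} is the best possible.
\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:model} and~\ref{ass:gauge} hold. Suppose $A+HC$ has a
real eigenvalue $\mu$ with
\begin{equation}\label{eq:spectral}
\alpha(A)<\mu<\alpha(A+HC),
\end{equation}
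and another eigenvalue with real part less than $\mu$. For every $s>0$ there
is $c>0$, depending only on $A,C,H,x_0$ and $s$, such that
$\mathcal E_N(s,T)=1/3$ whenever $T>s$ and
\begin{equation}\label{eq:size}
N+1\le c\,e^{(\mu-\alpha(A))T/n}.
\end{equation}
More precisely, there is then a set $\mathcal Y$ of conclusive records,
compact in the uniform norm, such that every estimator with memory $N$ at
time $s$ has error at least $1/3$ on some $y\in\mathcal Y$.
\end{thm}
\begin{rem}
The weights $\psi,\theta$ play no role. By~\eqref{eq:trivial}, $1/3$ is also the
exact worst-case error in tracking the $L_1$-MEE estimate over all consistent
records. Aiming at a suboptimal explanation does not help, since a conclusive
record has none. As $C\ge0$, the lower bound also applies to the entrywise
relative error of a state estimate.
\end{rem}
\begin{rem}
The hypotheses are unchanged when $A$ is replaced by $A-\gamma I$. They can
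therefore hold with $A+HC$ Hurwitz. In that case every gain $|L|\le H$ is
stabilizing and both detectability properties of~\cite{Source} hold.
\end{rem}

The proof rests on three lemmas. Define
\[
D_1=\diag(1,-1,\dots,-1),\qquad M=A-D_1HC=P-2\ee_1\ee_1^\top HC .
\]
The matrix $M$ is Metzler because $M\ge A-HC$. It differs from $P$ by a state
feedback through $\ee_1$, so $(M,\ee_1)$ is controllable. We say that an
explanation has a \emph{pulse} on $(t_*,r]$ if
\begin{equation}\label{eq:pulse}
w=D(t)Hv,\quad
D(t)=\begin{cases}D_1,&t\in(t_*,r],\\-I,&\text{otherwise},\end{cases}
\quad\text{and}\quad v_1(r)=x_1(r).
\end{equation}
Such a trajectory is drained as fast as possible, except that its first
state is filled just in time to account for a high reading at time $r$.

\begin{lem}[Uniqueness]\label{lem:unique}
Under Assumptions~\ref{ass:model} and~\ref{ass:gauge} there is $\tau_0>0$ with
the following property. Suppose an explanation of $y$ has a pulse on
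$(t_*,r]$, where $0<t_*<r\le T-1$ and $r-t_*\le\tau_0$, and suppose
$v_j(T)=0$ for some $j$. Then $y$ is conclusive.
\end{lem}
\begin{proof}
Let $x$ be this explanation, let $\tilde x$ be any explanation with
disturbances $\tilde w,\tilde v$, and put $\Delta=\tilde x-x$. The slack
$\sigma=H\tilde v-D\tilde w$ is nonnegative, and $\tilde v=v-C\Delta$. Hence
\begin{equation}\label{eq:Delta}
\dot\Delta=(A-DHC)\Delta-D\sigma,\qquad\Delta(0)=0 .
\end{equation}
The bounds $\tilde v_1(r)\le\tilde x_1(r)$ and $\tilde v_j(T)\ge0$ give
\begin{equation}\label{eq:signs}
\Delta_1(r)\ge0,\qquad(C\Delta(T))_j\le0 .
\end{equation}

We construct a costate $q$ with $Dq<0$ almost everywhere. Put $\tau=r-t_*$,
\[
\bar q=e^{P^\top(T-r)}C^\top\ee_j>0,\qquad
\lambda=\frac{(e^{M^\top\tau}\bar q)_1}{(e^{M^\top\tau})_{11}}>0,
\]
and
\[
q(t)=\begin{cases}
e^{P^\top(T-t)}C^\top\ee_j,&r<t\le T,\\
e^{M^\top(r-t)}(\bar q-\lambda\ee_1),&t_*\le t\le r,\\
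e^{P^\top(t_*-t)}q(t_*),&0\le t<t_*.
\end{cases}
\]
Then $q>0$ on $(r,T)$, and $q_1(t_*)=0$ by the choice of $\lambda$. Since
$T-r\ge1$, the vector $\bar q$ is the image of a nonnegative vector under the
positive matrix $e^{P^\top}$. Therefore $\bar q\ge c_0\|\bar q\|\one$, with $c_0>0$
depending only on $P$. On $[t_*,r]$ we have $q_i=\bar q_i+O(\tau\|\bar q\|)$ for
$i\ge2$, with a constant depending only on $M$. So these entries are positive
if $\tau_0$ is small. For $i\ge2$ the numbers $M_{i1}=P_{i1}$ are nonnegative,
and by irreducibility they are not all zero. It follows that
\[
\tfrac{d}{dt}\big(e^{M_{11}t}q_1\big)=-e^{M_{11}t}\sum_{i\ge2}M_{i1}q_i<0
\quad\text{on }[t_*,r],
\]
so $q_1<0$ on $(t_*,r]$. Finally $q(t_*)$ is nonnegative and nonzero, so $q>0$
on $[0,t_*)$. Thus $Dq<0$ almost everywhere.

The costate solves $-\dot q=(A-DHC)^\top q$ and jumps by $\lambda\ee_1$ at time
$r$. Integrating $\frac{d}{dt}(q^\top\Delta)$ with the help of~\eqref{eq:Delta}
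yields
\[
(C\Delta(T))_j-\lambda\Delta_1(r)=-\int_0^T(Dq)^\top\sigma\,dt .
\]
The left side is nonpositive by~\eqref{eq:signs}. Since $Dq<0$ and
$\sigma\ge0$, we get $\sigma=0$ almost everywhere, and~\eqref{eq:Delta} gives
$\Delta=0$.
\end{proof}

The second lemma writes $K$ numbers into the record before time $s$, in such
a way that the record after time $s$ can select any one of them.

\begin{lem}[Storage]\label{lem:store}
Let Assumptions~\ref{ass:model} and~\ref{ass:gauge} hold and let $s>0$. There
are $0<\tau\le\min\{1,s,\tau_0\}$, $c_1>0$ and a compact set $\Xi$ of positive
vectors with the following property. For every $K\ge1$ there are times
$r_k\in(s,s+\tau)$, points $\xi_k\in\Xi$ and continuous signals $\bar y^k$ on
$[s,r_k]$, $k=1,\dots,K$, such that whenever $d_1,\dots,d_K\in\R^n$ satisfy
\begin{equation}\label{eq:dk}
\ee_1^\top d_k=0,\qquad\|d_k\|\le c_1K^{-n},
\end{equation}
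there are continuous records $y^a$ on $[0,s]$, affine in $a\in[-1,1]^K$, for
which the following holds. For all $a$ and $k$, the record $y^a$ followed by
$\bar y^k$ has an explanation $x^{a,k}$ on $[0,r_k]$ with a pulse on
$(r_k-\tau,r_k]$ and
\[
x^{a,k}(r_k)=\xi_k+a_kd_k .
\]
\end{lem}
\begin{proof}
We first treat $a=0$. Let $z(t)=e^{(A-HC/2)t}x_0>0$ and $y^0=\frac32Cz$. Then
$z$ explains $y^0$ with $v=\frac12Cz$ and $w=-Hv$. Choose $\delta>0$ such that
all entries of $z$ and $Cz$ are at least $4\delta$ on $[0,s+1]$. Put
\[
h=\frac{\tau}{4K},\quad t_k=s-(2k-1)h,\quad r_k=t_k+\tau,\quad
\nu_k(t)=\max\Big\{0,\frac{t-s}{r_k-s}\Big\}.
\]
Define $\bar x^k$ and $\bar y^k$ on $[0,r_k]$ by $\bar x^k=z$ on $[0,t_k]$ and
\begin{align*}
\bar y^k&=y^0+\nu_k\,(2\bar x^k_1-y^0_1)\,\ee_1&&\text{on }[0,r_k],\\
\dot{\bar x}^k&=A\bar x^k+D_1H(\bar y^k-C\bar x^k)&&\text{on }[t_k,r_k].
\end{align*}
This is a linear equation for $\bar x^k$ whose coefficients are bounded
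independently of $\tau$, $K$ and $k$. Hence $\bar x^k=z+O(\tau)$ uniformly. Fix
$\tau$ so small that all entries of $\bar x^k$, $y^0-C\bar x^k$ and
$2C\bar x^k-y^0$ are at least $\delta$. Then
\begin{equation}\label{eq:margin}
\bar y^k-C\bar x^k\ge\delta\one,\qquad
2C\bar x^k-\bar y^k\ge\delta(\one-\nu_k\ee_1),
\end{equation}
and $\bar y^k_1(r_k)=2\bar x^k_1(r_k)$. The points $\xi_k=\bar x^k(r_k)$ lie in a
compact set $\Xi$ of positive vectors that does not depend on $K$.

Next we build the perturbations. Let $\partial=d/dt$, let $\chi_A$ and $\chi_M$
be the characteristic polynomials of $A$ and $M$, and let $b=2H_{11}\ee_1$. For
a smooth scalar function $\varphi$, define
\begin{gather*}
f=\chi_A(\partial)\chi_M(\partial)\varphi,\qquad
\zeta=-\adj(\partial I-A)H\ee_1\,\chi_M(\partial)\varphi,\\
g=\adj(\partial I-M)\,b\,\chi_A(\partial)\varphi .
\end{gather*}
The identity $(\partial I-X)\adj(\partial I-X)=\chi_X(\partial)I$ gives
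\begin{equation}\label{eq:flat}
\dot\zeta=A\zeta-H\ee_1f,\qquad\dot g=Mg+bf .
\end{equation}
Since $(M,b)$ is controllable, the $n$ coefficient vectors of the polynomial
$\adj(\partial I-M)b$ form a basis of $\R^n$. So $g(0)$ is an invertible linear
function of the derivatives of $\chi_A(\partial)\varphi$ at $0$ of orders
$0,\dots,n-1$. For $\varphi$ in the span of $t^n,\dots,t^{2n-1}$, these
derivatives depend on $\varphi$ through an invertible triangular map, because
$\chi_A$ is monic of degree $n$. This span therefore contains a polynomial
$Q_k$, with coefficients $O(\|d_k\|)$, for which $g(0)=-e^{-M\tau}d_k$.

Fix a smooth function $\Omega$ that is supported in $(-1,1)$ and equals one
near $0$. From now on let $f,\zeta,g$ correspond to
\[
\varphi(t)=\sum_{k=1}^Ka_k\,Q_k(t-t_k)\,\Omega\Big(\frac{t-t_k}{h}\Big).
\]
The terms have disjoint supports in $(0,s)$. Hence $f,\zeta,g$ vanish outside
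$(0,s)$, and $g(t_k)=-a_ke^{-M\tau}d_k$. Each $Q_k$ vanishes to order $n$ at $0$,
so the $i$th derivative of $\varphi$ is $O(h^{n-i}\max_k\|d_k\|)$ for $i\le2n$.
By~\eqref{eq:dk}, the functions $f,\zeta,g$ are $O(c_1)$, uniformly in $K$
and $a$.

Define $y^a=y^0+C\zeta+f\ee_1$ and $x^{a,k}=\bar x^k+\zeta+g^k$, where
\[
g^k(t)=\begin{cases}0,&t\le t_k,\\
g(t)+a_ke^{M(t-r_k)}d_k,&t_k\le t\le r_k.\end{cases}
\]
The function $g^k$ is continuous at $t_k$, and $x^{a,k}(r_k)=\xi_k+a_kd_k$.
Compared with the case $a=0$, the noise $v$ changes by $f\ee_1-Cg^k$.
By~\eqref{eq:flat}, the disturbance $w$ changes by $-H\ee_1f$ before $t_k$, and
after $t_k$ by
\[
(b-H\ee_1)f+(M-A)g^k=D_1H(f\ee_1-Cg^k).
\]
So the relation $w=D(t)Hv$ in~\eqref{eq:pulse} is preserved. The equality
$v_1(r_k)=x_1(r_k)$ is preserved because $\ee_1^\top d_k=0$.

It remains to check $Cx\le y\le2Cx$. On $[0,s]$ this follows
from~\eqref{eq:margin} for small $c_1$, since $\nu_k=0$ there. On $[s,r_k]$ the
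record is unperturbed and the state changes by $a_ke^{M(t-r_k)}d_k$. This vector
is $O(c_1)$, and its first entry is $O(c_1(r_k-t))$. Since $1-\nu_k(t)\ge r_k-t$,
the margins~\eqref{eq:margin} again suffice for small $c_1$.
\end{proof}

The last step separates two nearby trajectories under one common record.
Given $\xi>0$, $d\in\R^n$ and $\rho>0$, put
\begin{equation}\label{eq:pair}
\begin{gathered}
d(t)=e^{Pt}d,\qquad J(t)=\int_0^te^{A(t-t')}H|Cd(t')|\,dt',\qquad
\bar x(t)=e^{At}\xi-\rho J(t),\\
x^\pm(t)=\bar x(t)\pm\rho\,d(t),\qquad y(t)=C\bar x(t)+\rho|Cd(t)| .
\end{gathered}
\end{equation}
Then $x^\pm(0)=\xi\pm\rho d$. Direct substitution gives
$v^\pm=\rho(|Cd(t)|\mp Cd(t))\ge0$ and $w^\pm=-Hv^\pm$. The two remaining bounds
$v^\pm\le Cx^\pm$ hold if and only if $3\rho|Cd(t)|\le C\bar x(t)$, that is,
\begin{equation}\label{eq:B}
\rho B(t)\le Ce^{At}\xi,\qquad\text{where }B(t)=3|Cd(t)|+CJ(t).
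\end{equation}

\begin{lem}[Amplification]\label{lem:amplify}
Let the system satisfy the hypotheses of Theorem~\ref{thm:main}, and let $\Xi$
be a compact set of positive vectors. There are $d$ with $\ee_1^\top d=0$,
$\ell_0\ge1$ and $c_2>0$ with the following property. For all $\xi\in\Xi$ and
$\ell\ge\ell_0$ there is $0<\rho\le c_2e^{-(\mu-\alpha(A))\ell}$ such that
\begin{enumerate}[(i)]
\item the inequality~\eqref{eq:B} holds on $[0,\ell]$;
\item each of $v^+(\ell)$ and $v^-(\ell)$ has a zero entry;
\item for some $j$, one of the numbers $(Cx^\pm(\ell))_j$ is twice the other.
\end{enumerate}
\end{lem}
\begin{proof}
Let $u$ be a real eigenvector of $P$ for $\mu$. Let $u'$ be an eigenvector for
an eigenvalue with smaller real part. By observability we may normalize
$u'_1=1$. Put $d=u-u_1\operatorname{Re}u'$. Then $\ee_1^\top d=0$, and as
$t\to\infty$,
\[
e^{-\mu t}d(t)\to u,\qquad\dot d(t)-\mu d(t)=o(e^{\mu t}).
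\]
We have $u=(\mu I-A)^{-1}HCu$ with $(\mu I-A)^{-1}>0$. If $Cu\ge0$ or $Cu\le0$,
then $u$ or $-u$ would be a nonnegative eigenvector of $P$, contrary to
$\mu<\alpha(P)$. So $Cu$ has a positive and a negative entry. The same is true
of $Cd(\ell)$ for large $\ell$, which gives (ii).

By dominated convergence, and because $H$ has no zero column,
\[
e^{-\mu t}J(t)\to(\mu I-A)^{-1}H|Cu|>0 .
\]
From $\dot J=AJ+H|Cd(t)|$ we then get $\dot J-\mu J=o(e^{\mu t})$. Moreover,
$\frac{d}{dt}|Cd(t)|-\mu|Cd(t)|$ is bounded in absolute value by
$|C(\dot d(t)-\mu d(t))|$ almost everywhere. Hence $e^{-\mu t}B(t)$ has a positive
limit, and $\dot B-\mu B=o(e^{\mu t})$ outside a null set. By the
Perron--Frobenius theorem, $e^{-\alpha(A)t}Ce^{At}\xi$ has a positive limit and
its derivative tends to zero, both uniformly in $\xi\in\Xi$.

Consider the ratios $R_j(t)=B_j(t)/(Ce^{At}\xi)_j$. Their logarithmic
derivatives tend to $\mu-\alpha(A)>0$. So there are $t_0$ and $c_2$, independent
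of $\xi\in\Xi$, such that on $[t_0,\infty)$ each $R_j$ is increasing and
$R_j(t)\ge e^{(\mu-\alpha(A))t}/c_2$. On $[0,t_0]$ the ratios are uniformly
bounded. For large $\ell$, each $R_j$ therefore attains its maximum over
$[0,\ell]$ at $\ell$. The choice $\rho=1/\max_jR_j(\ell)$ gives (i) and the bound
on $\rho$. For a maximizing $j$ we have
$3\rho|(Cd(\ell))_j|=(C\bar x(\ell))_j$. The numbers $(Cx^\pm(\ell))_j$ are then
$\frac23$ and $\frac43$ times $(C\bar x(\ell))_j$ in some order, which is (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\tau,c_1,\Xi$ from Lemma~\ref{lem:store}, and then $d,\ell_0,c_2$ from
Lemma~\ref{lem:amplify}. Let $K=N+1$, and let $r_k,\xi_k,\bar y^k$ be as in
Lemma~\ref{lem:store}. If $c$ is small, \eqref{eq:size} forces
$T\ge s+1+\ell_0$. Let $\rho_k$ be the number given by Lemma~\ref{lem:amplify}
for $\xi=\xi_k$ and $\ell=T-r_k$, and put $d_k=\rho_kd$. By~\eqref{eq:size},
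\[
K^n\|d_k\|\le c^n\,c_2\|d\|\,e^{(\mu-\alpha(A))(s+1)},
\]
so~\eqref{eq:dk} holds for small $c$.

Define a record $y^{a,k}$ to be $y^a$ on $[0,s]$, $\bar y^k$ on $(s,r_k]$, and on
$(r_k,T]$ the output in~\eqref{eq:pair} for $\xi_k,d,\rho_k$, delayed by $r_k$. Its
restriction to $(s,T]$ does not depend on $a$. If $a_k=\pm1$, this record is
explained by $x^{a,k}$ followed by $x^\pm(\cdot-r_k)$. It is conclusive by
Lemma~\ref{lem:unique} and Lemma~\ref{lem:amplify}(ii). Thus
\[
\mathcal Y=\{y^{a,k}:\ 1\le k\le K,\ a\in[-1,1]^K,\ |a_k|=1\}
\]
is a compact set of conclusive records.

Let $E$ have memory $N$ at time $s$. We claim that there are
$a,a'\in[-1,1]^K$ and $k$ with
\begin{equation}\label{eq:collision}
F(y^a)=F(y^{a'}),\qquad a_k=1,\qquad a'_k=-1 .
\end{equation}
If $F$ takes at most $2^N$ values, two of the $2^{N+1}$ vertices of the cube
have the same image, and they differ in some entry. If $F$ is continuous, we
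use the Borsuk--Ulam theorem~\cite{Matousek}: every continuous map from the
sphere $S^N$ to $\R^N$ takes the same value at two antipodal points. Applied
to $a\mapsto F(y^a)$ on the boundary of the cube, it
gives~\eqref{eq:collision} with $a'=-a$.

By~\eqref{eq:collision}, $E$ returns the same vector $z$ on $y^{a,k}$ and
$y^{a',k}$. By Lemma~\ref{lem:amplify}(iii) and~\eqref{eq:envelope}, the two true
values of some output $(Cx(T))_j$ are $\eta$ and $2\eta$ with $\eta>0$. An error
below $1/3$ on both records would require $z_j<\frac43\eta$ and
$z_j>\frac43\eta$. This proves the lower bound, and~\eqref{eq:trivial} gives
equality.
\end{proof}

The obstruction is already present with three states, all of them measured.
\begin{exmp}
Let
\[
A=\begin{bmatrix}-4&1&0\\1&-4&1\\0&1&-4\end{bmatrix},\qquad C=I_3,\qquad H=2I_3 .
\]
Both assumptions hold for any $x_0>0$. The matrix $A+HC$ is Hurwitz, with
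eigenvalues $-2$ and $-2\pm\sqrt2$, while $\alpha(A)=-4+\sqrt2<-2$.
Theorem~\ref{thm:main} applies with $\mu=-2$.
\end{exmp}

\subsection{Exact Estimation and Strictly Consistent Records}\label{sec:ext}
The spectral condition was needed only for Lemma~\ref{lem:amplify}. Without
it, exact estimation remains impossible, and the horizon need not grow with
the memory.
\begin{prop}\label{prop:exact}
Let Assumptions~\ref{ass:model} and~\ref{ass:gauge} hold, and let $s>0$ and
$T\ge s+2$. For no finite $N$ does an estimator with memory $N$ at time $s$
return $x_y(T)$ on every conclusive record $y$.
\end{prop}
\begin{proof}
Apply Lemma~\ref{lem:store} with $K=N+1$, and put $\ell_k=T-r_k\ge1$. Since
$n\ge3$, there is $d_k\ne0$ with $\ee_1^\top d_k=\ee_1^\top e^{P\ell_k}d_k=0$.
Scale it so that~\eqref{eq:dk} holds, and so that~\eqref{eq:B} holds on
$[0,\ell_k]$ with $\xi=\xi_k$, $d=d_k$ and $\rho=1$. Form the records $y^{a,k}$ as in
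the proof of Theorem~\ref{thm:main}. Now $v^\pm_1(\ell_k)=0$, so by
Lemma~\ref{lem:unique} they are conclusive when $|a_k|=1$. The two records given
by~\eqref{eq:collision} receive the same estimate, while their terminal states
differ by $2e^{P\ell_k}d_k\ne0$.
\end{proof}

The explanations constructed above meet some of the bounds~\eqref{eq:adm} with
equality. This can be avoided. Call a record \emph{strictly consistent} if,
for some $\delta>0$, it has an explanation with
$\delta Cx\le v\le(1-\delta)Cx$ and $|w|\le(1-\delta)Hv$.
\begin{cor}\label{cor:strict}
In the setting of Theorem~\ref{thm:main}, let~\eqref{eq:size} hold and let
$\epsilon>0$. For every estimator $E$ with memory $N$ at time $s$ there is a
strictly consistent record $y$ such that $\err(E(y),x(T))\ge\frac13-\epsilon$
for every explanation $x$ of $y$.
\end{cor}
\begin{proof}
The record $y^\circ=\frac32Ce^{At}x_0$ is explained by $x^\circ=e^{At}x_0$, with
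$w=0$ and $v=\frac12Cx^\circ$. The constraints are linear inequalities in
$(x,y)$. So for every consistent $y$ and $0<\lambda<1$, the record
$y_\lambda=(1-\lambda)y+\lambda y^\circ$ is strictly consistent.

We claim that as $\lambda\to0$, all explanations of $y_\lambda$ approach $x_y$,
uniformly over $y\in\mathcal Y$. Otherwise there are $\lambda_i\to0$, records
$y^i\to y$ in $\mathcal Y$, and explanations $x^i$ of $y^i_{\lambda_i}$ whose
distance from $x_{y^i}$ is bounded below. By~\eqref{eq:envelope}, all
explanations are uniformly bounded and uniformly Lipschitz. Along a
subsequence, $x^i$ and $x_{y^i}$ therefore converge uniformly to two distinct
limits. The constraints pass to the limit, the bound on $w$ in integrated
form. Both limits then explain $y$, which is impossible.

The map $y\mapsto E(y_\lambda)$ has memory $N$ at time $s$. By
Theorem~\ref{thm:main}, some $y\in\mathcal Y$ satisfies
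$\err(E(y_\lambda),x_y(T))\ge1/3$. The entries of $Cx_y(T)$ are bounded below
by~\eqref{eq:envelope}. So for small $\lambda$, the claim shows that $y_\lambda$
has the required property.
\end{proof}
The margin $\delta$ obtained in this way depends on $N$, $T$ and $\epsilon$.

\subsection{Weak Coupling}\label{sec:weak}
Condition~\eqref{eq:spectral} says that the disturbances can make a
sign-changing pattern grow faster than the undisturbed state. We now show
that some condition of this kind is needed. Let $\phi,p>0$ be right and left
Perron vectors of $A$ with $p^\top\phi=1$. Write $\|x\|_\phi=\max_i|x_i|/\phi_i$,
and use the same symbol for the induced matrix norm.
\begin{thm}\label{thm:weak}
Let Assumption~\ref{ass:model} hold. Suppose the coupling strength $\kappa$ and
the mixing time $t_{\rm m}>0$ satisfy
\[
HC\phi\le\kappa\phi,\qquad p^\top HC\le\kappa p^\top,\qquad
\big\|e^{(A-\alpha(A)I)t_{\rm m}}-\phi p^\top\big\|_\phi\le\tfrac14 .
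\]
Then $\mathcal E_0(s,T)\le16\kappa t_{\rm m}$ for every $s>0$ and all sufficiently
large $T$.
\end{thm}
\begin{rem}
The estimator in the proof keeps nothing from $[0,s]$ but uses the whole
record on $(s,T]$. The theorem bounds the value of the early data. It does not
provide a finite-dimensional observer.
\end{rem}
\begin{proof}
Multiplying all signals by $e^{-\alpha(A)t}$, we may assume $\alpha(A)=0$. Put
$\epsilon=\kappa t_{\rm m}>0$. By~\eqref{eq:trivial} we may assume
$\epsilon\le1/48$.

We first show that every explanation becomes almost parallel to $\phi$. We have
$\|e^{At}\|_\phi=\|\phi p^\top\|_\phi=1$, $\|w\|_\phi\le\kappa\|x\|_\phi$ and
$p^\top\dot x\ge-\kappa p^\top x$. Gr\"onwall's inequality gives
\[
\|x(t+t_{\rm m})-e^{At_{\rm m}}x(t)\|_\phi\le(e^\epsilon-1)\|x(t)\|_\phi,\qquad
p^\top x(t+t_{\rm m})\ge e^{-\epsilon}p^\top x(t).
\]
Let $\omega=\|x-\phi p^\top x\|_\phi/p^\top x$, which is bounded over all $x>0$.
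Applying $I-\phi p^\top$, whose norm is at most two, we obtain
\[
\omega(t+t_{\rm m})\le e^\epsilon\Big(\tfrac14\omega(t)
+2(e^\epsilon-1)(1+\omega(t))\Big)\le0.3\,\omega(t)+2.07\,\epsilon .
\]
Since $2.07/0.7<3$, there is $t_0$ such that every explanation satisfies
\begin{equation}\label{eq:cone}
(1-3\epsilon)\,\phi\,p^\top x(t)\le x(t)\le(1+3\epsilon)\,\phi\,p^\top x(t),
\qquad t\ge t_0 .
\end{equation}

Put $\Gamma=(1+3\epsilon)/(1-3\epsilon)$ and let $T/2>\max\{s,t_0\}$. Let $x$ and
$x'$ explain two conclusive records that agree on $(s,T]$, and put
$\Delta=x-x'$. We claim that for large $T$, uniformly over such pairs,
\begin{equation}\label{eq:mass}
p^\top x(T)\le\Gamma\,p^\top x'(T).
\end{equation}
By~\eqref{eq:cone}, $p^\top x\le\Gamma p^\top x'$ at every time $t\ge T/2$ at which
some entry of $C\Delta$ is nonpositive. So we may assume $C\Delta(T)>0$. Let
$t_1$ be the smallest time in $[T/2,T)$ such that $C\Delta>0$ on $(t_1,T]$.

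On this interval, uniqueness determines both disturbances. Write $w=DHv$ with
$D$ measurable and diagonal, $|D|\le I$. Fix $t_2\in(t_1,T)$. On $[t_2,T]$
replace $D$ by $\tilde D=(1-\lambda)D-\lambda I$ with small $\lambda>0$, keeping
the record. The resulting change $\tilde\Delta$ of the state solves
\[
\dot{\tilde\Delta}=(A-\tilde DHC)\tilde\Delta-\lambda(I+D)Hv,\qquad
\tilde\Delta(t_2)=0 .
\]
The matrix is Metzler, so $\tilde\Delta\le0$ and the bound $v\ge0$ is preserved.
The bound $y\le2Cx$ holds with a uniform margin on $[t_2,T]$, because
$y\le2Cx'=2Cx-2C\Delta$. As $\tilde\Delta=O(\lambda)$, this bound is preserved
too. So $x+\tilde\Delta$ is an explanation, and $\tilde\Delta=0$. Hence $w=-Hv$
on $(t_1,T]$.

For $x'$, write $w'=D'Hv'$ and use $(1-\lambda)D'+\lambda I$ in the same way. Now
the state increases, and the margin is provided by $v'=v+C\Delta\ge C\Delta$.
This gives $w'=Hv'$ on $(t_1,T]$.

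Consequently $p^\top x$ is nonincreasing and $p^\top x'$ is nondecreasing on
$[t_1,T]$. If $t_1>T/2$, some entry of $C\Delta(t_1)$ vanishes,
and~\eqref{eq:mass} follows. If $t_1=T/2$, we use
$\dot\Delta=(A-HC)\Delta-2Hv$ to get
\[
\Delta(T)\le e^{(A-HC)T/2}x(T/2).
\]
Here $A-HC$ is Hurwitz, since $\alpha(A-HC)<\alpha(A)=0$. From $Cx\le y\le2Cx'$
and~\eqref{eq:cone} we have
$p^\top x(T/2)\le2\Gamma p^\top x'(T/2)\le2\Gamma p^\top x'(T)$. Thus
$p^\top\Delta(T)\le o(1)\,p^\top x'(T)$ as $T\to\infty$. Since $\Gamma>1$, this
proves~\eqref{eq:mass}.

By~\eqref{eq:cone}, \eqref{eq:mass} and symmetry,
$\Gamma^{-2}x(T)\le x'(T)\le\Gamma^2x(T)$. Given $y|_{(s,T]}$, let the estimator
choose a conclusive record with this restriction and return $Cx'(T)$ for its
explanation $x'$. If there is no such record, let it return zero. On
conclusive records its error is at most
$\Gamma^2-1=12\epsilon/(1-3\epsilon)^2\le16\epsilon$.
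\end{proof}

\section{Example: Irrigation network}\label{sec:irrigation}
The network of~\cite[Sec.~4]{Source} has $n$ sections in a line, with a gauge
on every odd section. Its nonzero matrix entries are
\[
A_{ii}=-\gamma,\qquad A_{i,i\pm1}=\beta,\qquad C_{j,2j-1}=1,\qquad
H_{i,\lceil i/2\rceil}=\eta .
\]
Assumption~\ref{ass:model} holds for $0<\eta\le\beta$ and $x_0>0$. The next
result shows that the value of early data is governed by the number
$\eta n^2/\beta$.
\begin{cor}\label{cor:irrigation}
Let $n\ge3$, $0<\eta\le\beta$, $\gamma\in\R$, $x_0>0$ and $s>0$. Then
Assumption~\ref{ass:gauge} holds, so Proposition~\ref{prop:exact} applies.
Moreover:
\begin{enumerate}[(i)]
\item If $\eta n^2\ge8\pi^2\beta$, there are $c,c'>0$ such that
$\mathcal E_N(s,T)=1/3$ whenever $T>s$ and $N+1\le c\,e^{c'T}$.
\item For all sufficiently large $T$, $\mathcal E_0(s,T)\le12\eta(n+1)^2/\beta$.
\end{enumerate}
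\end{cor}
\begin{proof}
The matrix $HC$ has the entry $\eta$ at $(i,i)$ for odd $i$ and at $(i,i-1)$ for
even $i$, and is zero elsewhere. So $P$ is tridiagonal with positive
subdiagonal and superdiagonal. Its controllability and observability matrices
from the first coordinate are triangular with nonzero diagonal, which gives
Assumption~\ref{ass:gauge}.

(i) The matrix $P$ is diagonally similar to the symmetric tridiagonal matrix
$S$ with the same diagonal and off-diagonal entries
$(P_{i,i+1}P_{i+1,i})^{1/2}\ge\beta$. Its eigenvalues $\mu_1>\dots>\mu_n$ are real
and simple, and $S\ge A+\eta\diag(1,0,1,0,\dots)$ entrywise.

The hypothesis implies $n\ge9$. Let $l=\lfloor(n-1)/2\rfloor$. Form two test
vectors by placing the positive profile $\sin(\pi i/(l+1))$, $i=1,\dots,l$, on
the sections $1,\dots,l$ and on the sections $l+2,\dots,2l+1$, respectively.
The profile is orthogonal to
$\sin(l\pi i/(l+1))=(-1)^{i+1}\sin(\pi i/(l+1))$. Hence each test vector has half
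of its squared Euclidean length on the odd sections. The two vectors are
orthogonal, and $S$ does not couple their supports. The Courant--Fischer
theorem and $l+1\ge n/2$ give
\begin{equation}\label{eq:mu2}
\mu_2\ge-\gamma+2\beta\cos\frac{\pi}{l+1}+\frac\eta2
\ge-\gamma+2\beta-\frac{4\pi^2\beta}{n^2}+\frac\eta2
\ge-\gamma+2\beta .
\end{equation}
Since $\alpha(A)=-\gamma+2\beta\cos(\pi/(n+1))<-\gamma+2\beta$,
Theorem~\ref{thm:main} applies with $\mu=\mu_2$.

(ii) Put $\vartheta=\pi/(n+1)$. The matrix $A$ has orthonormal eigenvectors
$\phi^k$ proportional to $(\sin ki\vartheta)_i$, with eigenvalues
$\lambda_k=-\gamma+2\beta\cos k\vartheta$, and $\phi=p=\phi^1$. From
$|\phi^k|\le k\phi$ and $|\phi^k|^\top\phi\le1$ we get
$\|\phi^k(\phi^k)^\top\|_\phi\le k$. Furthermore,
\[
\lambda_1-\lambda_k=4\beta\sin\frac{(k+1)\vartheta}2\sin\frac{(k-1)\vartheta}2
\ge\frac{4\beta(k^2-1)}{(n+1)^2}.
\]
For $t_{\rm m}=(n+1)^2/(4\beta)$, the norm in Theorem~\ref{thm:weak} is therefore
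at most $\sum_{k\ge2}ke^{1-k^2}<1/4$. Adjacent entries of $\phi$ differ by a
factor of at most two, so we may take $\kappa=3\eta$. Theorem~\ref{thm:weak}
gives the bound.
\end{proof}

The parameters in~\cite{Source} are $\gamma=0.8$ and $\beta=\eta=0.5$. Since
$8\pi^2<81$, part (i) applies for every $n\ge9$. For the network with ten
sections, the first inequality in~\eqref{eq:mu2} gives $\mu_2>0.25$, while
$\alpha(A)<0.16$. On this network, every observer of fixed order in the sense
of Definition~\ref{def:memory} has, on all sufficiently long horizons, a
worst-case error no smaller than that of $\frac23y(T)$. This is so even on
records that determine every water volume exactly. The same conclusion holds
for any fixed $0<\eta\le\beta$ once the network is long enough.

\section{Conclusions}
The explicit observer of~\cite{Source} solves the $L_1$-MEE problem on the
records that it explains. Under Assumptions~\ref{ass:model}
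and~\ref{ass:gauge}, no estimator with finite memory extends this solution to
all records. Under the spectral condition of Theorem~\ref{thm:main}, even an
approximation that improves on the memoryless constant $1/3$ requires memory
exponential in the horizon. For the irrigation network this regime begins at
$\eta/\beta$ of order $n^{-2}$, and this order is sharp. Our results do not
concern the algebraic equation, the linear program or the stability analysis
in~\cite{Source}.

Some questions remain. We do not know the best exponent in~\eqref{eq:size},
nor the limiting error between the two regimes of
Corollary~\ref{cor:irrigation}. Our lower bounds are worst-case statements,
and the records behind them are finely tuned. They do not address random
disturbances, or disturbances that keep a fixed margin from the
bounds~\eqref{eq:adm}.

\begin{thebibliography}{99}
\bibitem{AitRami} M.~Ait Rami, F.~Tadeo and U.~Helmke. Positive observers for
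linear positive systems, and their implications. \emph{Int. J. Control},
84:716--725, 2011.
\bibitem{Berman} A.~Berman and R.~J. Plemmons. \emph{Nonnegative Matrices in
the Mathematical Sciences}. SIAM, 1994.
\bibitem{Breiten} T.~Breiten, J.~Ramme and J.~Schr\"oder. Approximations of
the Mortensen observer using higher order extended Kalman filters.
arXiv:2604.25643, 2026.
\bibitem{Cong} Y.~Cong, X.~Wang and X.~Zhou. Stability of linear
set-membership filters. arXiv:2203.13966, 2022.
\bibitem{DHM} R.~A. DeVore, R.~Howard and C.~Micchelli. Optimal nonlinear
approximation. \emph{Manuscripta Math.}, 63:469--478, 1989.
\bibitem{Fliess} M.~Fliess, J.~L\'evine, P.~Martin and P.~Rouchon. Flatness
and defect of non-linear systems: introductory theory and examples.
\emph{Int. J. Control}, 61:1327--1361, 1995.
\bibitem{Source} A.~Gurpegui Ram\'on. $L_1$ minimum energy estimation of
positive systems. arXiv:2610.19976, 2026.
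\bibitem{HMS} M.~Hazewinkel, S.~I. Marcus and H.~J. Sussmann. Nonexistence of
finite-dimensional filters for conditional statistics of the cubic sensor
problem. \emph{Systems Control Lett.}, 3:331--340, 1983.
\bibitem{Hijab} O.~Hijab. \emph{Minimum Energy Estimation}. PhD thesis,
University of California, Berkeley, 1980.
\bibitem{Hill} R.~Hill, Y.~Luo and U.~Schwerdtfeger. Exact recursive
estimation of linear systems subject to bounded disturbances.
arXiv:1405.1506, 2014.
\bibitem{KNR} I.~Kremer, N.~Nisan and D.~Ron. On randomized one-round
communication complexity. \emph{Comput. Complexity}, 8:21--49, 1999.
\bibitem{Matousek} J.~Matou\v{s}ek. \emph{Using the Borsuk--Ulam Theorem}.
Springer, 2003.
\bibitem{Mortensen} R.~E. Mortensen. Maximum-likelihood recursive nonlinear
filtering. \emph{J. Optim. Theory Appl.}, 2:386--394, 1968.
\bibitem{Ohlin} D.~Ohlin, A.~Rantzer and E.~Tegling. Positive observers
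revisited. arXiv:2603.22924, 2026.
\bibitem{Qureshi} K.~Qureshi. Information limits of replay-free recurrent
state migration. arXiv:2611.19345, 2026.
\bibitem{Rantzer} A.~Rantzer. Explicit solution to Bellman equation for
positive systems with linear cost. In \emph{Proc. 61st IEEE Conf. Decision
and Control}, 2022.
\bibitem{Rao} C.~V. Rao, J.~B. Rawlings and J.~H. Lee. Constrained linear
state estimation---a moving horizon approach. \emph{Automatica},
37:1619--1628, 2001.
\bibitem{Seidman} T.~I. Seidman. How violent are fast controls?
\emph{Math. Control Signals Systems}, 1:89--95, 1988.
\bibitem{Willems} J.~C. Willems. Deterministic least squares filtering.
\emph{J. Econometrics}, 118:341--373, 2004.
\bibitem{Witsenhausen} H.~S. Witsenhausen. Sets of possible states of linear
systems given perturbed observations. \emph{IEEE Trans. Automat. Control},
13:556--558, 1968.
\end{thebibliography}
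\end{document}
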